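# Constant rank and manifold structure for calm equations with approximate linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract** Behling and Iusem proved that if a continuously differentiable finite-dimensional system is calm, then its Jacobian has locally constant rank on the solution set. We extend this theorem to continuous maps between arbitrary real Banach spaces. In place of differentiability we assume that, on each small ball centered at a nearby solution, the map differs from an affine one by less than $\varepsilon$ times the radius, where $\varepsilon$ is below one twentieth of the calmness constant. The numerical nullity, rank and corank of these approximations are then independent of the ball. They equal the nullity, rank and corank of the derivative at every nearby solution where it exists. If $\varepsilon$ is small enough and the domain is separable, the solution set is locally homeomorphic to $\mathbb R^k$ or to $\ell_2$. On $\mathbb R^n$, $n\ge2$, both conclusions hold for all calm maps of class $W^{2,n}$, and both can fail in $W^{2,p}$ for $p<n$. In infinite dimensions the solution set need not be a Lipschitz manifold, even for a quadratic map.

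**Keywords** Calmness · error bound · constant rank · nonsmooth equations · Banach space · topological manifold

**Mathematics Subject Classification (2020)** 49J53 · 47J07 · 57N20 · 65H10

## 1 Introduction

We study the equation

$$H(x)=0, \tag{1}$$

where $H$ is a continuous map from an open subset of a real Banach space $X$ into a real Banach space $Y$. We write $Z$ for the solution set, $d(x)$ for the distance from $x$ to $Z$, and $\mathcal B(x,t)$ for the closed ball with center $x$ and radius $t$. Dimensions take values in $\{0,1,\dots,\infty\}$.

**Definition 1** Problem (1) is *calm* at $x^*\in Z$ with constant $\omega>0$ if $\omega\,d(x)\le\|H(x)\|$ for all $x$ near $x^*$.

For $C^1$ maps between Euclidean spaces, Behling and Iusem [2] showed that this error bound forces the rank of the Jacobian to be constant on $Z$ near $x^*$. They deduced that $Z$ is locally a differentiable manifold. A version for constrained systems appears in [1]. Under strict differentiability, Izmailov, Kurennoy and Solodov [6] characterized the error bound through Clarke regularity of $Z$ and its tangent cone. For gradient equations, related results on the Morse–Bott property are due to Feehan [5], for analytic functions on Banach spaces with Fredholm Hessian, and to Rebjock and Boumal [10], for $C^2$ functions near local minimizers.

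These results rely on one linear map that approximates the equation throughout a neighborhood. Differentiability alone is not a substitute, as [2, Example 4] shows. We allow the approximation to change with the point and with the scale, in the spirit of Zygmund's smooth functions [14].

**Definition 2** Let $z\in Z$ and $t,\varepsilon>0$. A bounded linear operator $A:X\to Y$ is an *$\varepsilon$-linearization* of $H$ at $(z,t)$ if

$$\|H(z+h)-Ah\|<\varepsilon t\qquad\text{whenever }\|h\|\le t. \tag{2}$$

We denote by $\nu(H,x^*)$ the infimum of those $\varepsilon$ for which there is $\delta>0$ such that an $\varepsilon$-linearization exists at every $(z,t)$ with $z\in Z\cap\mathcal B(x^*,\delta)$ and $0<t\le\delta$.

If $H$ is $C^1$, or strictly differentiable at $x^*$, then $\nu(H,x^*)=0$. In general the linearizations are not required to converge, or even to stay bounded, as $t\to0$.

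Our main result, Theorem 1, is a constant rank theorem for calm problems with $\nu(H,x^*)<\omega/20$. It contains [2, Theorem 1] and needs no Fredholm, closed range or complementation hypothesis. Theorem 2 shows that $Z$ is locally a topological manifold if $\nu(H,x^*)/\omega$ is small enough and, in the case of infinite nullity, $X$ is separable.

Several of our tools are borrowed. Comparing dimensions in Banach spaces by Borsuk's theorem goes back to Krein, Krasnosel'skii and Milman (see [8, Chapter IV]). For finite nullity we reduce Theorem 2 to Reifenberg's disk theorem [11], in the Banach space form of Edelen, Naber and Valtorta [3]. That theorem does not cover infinite nullity. There we combine Michael's argument for paraconvex sets [9] and Toruńczyk's characterization of Hilbert manifolds [12] with a construction that carries infinitely many separated directions from one scale to the next (Lemma 6).

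Section 2 contains the constant rank theorem. Section 3 treats the geometry of $Z$ and the sharpness of the results. Section 4 draws two consequences for iterative methods.

## 2 The main result

We need a notion of rank suited to approximate derivatives. For a symmetric subset $K$ of a normed space with $0\notin K$, let $\gamma(K)$ be the supremum of the integers $j\ge1$ for which there is a continuous odd map from the sphere $\mathbb S^{j-1}\subset\mathbb R^j$ into $K$. Put $\gamma(\emptyset)=0$. A continuous odd map $K\to K'$ gives $\gamma(K)\le\gamma(K')$. By the Borsuk–Ulam theorem, $\gamma(E\setminus\{0\})=\dim E$ for every normed space $E$.

For a bounded operator $T$, put

$$K(T):=\{v:\|Tv\|<\tfrac25\omega\|v\|\},\qquad R(T):=\{v:\|Tv\|>\tfrac25\omega\|v\|\}.$$

The *numerical nullity, rank and corank* of $A:X\to Y$ are the entries of

$$\iota(A):=\big(\gamma(K(A)),\ \gamma(R(A)),\ \gamma(K(A^*))\big).$$

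In Euclidean spaces, $\gamma(R(A))$ is the number of singular values above $2\omega/5$. This follows by projecting onto the span of the corresponding right singular vectors.

Suppose that (1) is calm at $x^*$ with constant $\omega$ and that $\nu(H,x^*)<\varepsilon\omega$, where $0<\varepsilon\le1/20$. Replace $H$ by $x\mapsto H(x^*+\lambda x)/(\lambda\omega)$, with $\lambda>0$ small. Then $x^*=0$, $\omega=1$, $H$ is defined on $\mathcal B(0,20)$, and:

- **(N1)** $d(x)\le\|H(x)\|$ on $\mathcal B(0,8)$;
- **(N2)** an $\varepsilon$-linearization exists at each $(z,t)$ with $z\in Z\cap\mathcal B(0,4)$ and $0<t\le4$.

We call any $\varepsilon$-linearization at such a pair a *model*, and we fix one model $A_{z,t}$ for each pair. All statements about models refer to this normalization.

Two pairs $(z,t)$ and $(z',t')$ are *adjacent* if $\mathcal B(z,t)\cap\mathcal B(z',t')$ contains a ball of radius $(t+t')/3$. This holds in each of the following cases:

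- $z'=z$ and $t/2\le t'\le t$;
- $\|z-z'\|\le1$ and $t=t'=4$;
- $(z',t')$ is sufficiently close to $(z,t)$.

**Lemma 1** *Let $A$ be a model at $(z,t)$.*

(a) *For every $v\in X$ there is $w\in X$ with $\|Aw\|\le2\varepsilon\|v\|$ and $\|v-w\|\le\|Av\|+2\varepsilon\|v\|$.*

(b) *If $A'$ is a model at an adjacent pair $(z',t')$, then $\|A-A'\|\le3\varepsilon$.*

*Proof* (a) By homogeneity, assume $\|v\|=1/2$. If $\|Av\|+\varepsilon\ge1/2$, take $w=0$. Otherwise, (N1) and (2) give $d(z+tv)<t(\|Av\|+\varepsilon)$. So there is a solution $z+tw$ with $\|v-w\|<\|Av\|+\varepsilon<1/2$. Then $\|w\|\le1$, and (2) gives $\|Aw\|<\varepsilon$.

(b) Let $\mathcal B(x,s)$ be a common ball, with $s=(t+t')/3$. For $\|h\|\le s$, the vector $H(x+h)-H(x-h)$ is within $2\varepsilon t$ of $2Ah$ and within $2\varepsilon t'$ of $2A'h$. Hence $\|A-A'\|\le\varepsilon(t+t')/s=3\varepsilon$. □

The next lemma is the symmetric form of a standard selection argument.

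**Lemma 2** *Let $K$ be a symmetric subset of a normed space and let $F$ be a normed space. Let $W=-W$ be an open subset of $K\times F$ whose sections $W(v)$, $v\in K$, are nonempty and convex. Then there is a continuous odd map $g:K\to F$ with $g(v)\in W(v)$.*

*Proof* The open sets $\{v:w\in W(v)\}$, $w\in F$, cover $K$. Take a subordinate locally finite partition of unity $(\lambda_w)$. Put $g_0(v):=\sum_w\lambda_w(v)w$ and $g(v):=(g_0(v)-g_0(-v))/2$. □

**Lemma 3** *If $A$ and $A'$ are models at adjacent pairs, then $\iota(A)=\iota(A')$.*

*Proof* We have $2\varepsilon\le0.1$ and $\|A-A'\|\le0.15$. By symmetry, it suffices to construct continuous odd maps from the unit vectors of $K(A')$, $R(A')$ and $K(A'^*)$ into $K(A)$, $R(A)$ and $K(A^*)$, respectively.

Let $v\in K(A')$ be a unit vector, so that $\|Av\|<0.55$. Consider the condition

$$\|Aw\|+0.4\|v-w\|<0.4. \tag{3}$$

For the vector $w$ of Lemma 1(a), the left side is at most $0.1+0.4\cdot0.65=0.36$. Condition (3) is open and symmetric in $(v,w)$ and convex in $w$. It implies $w\in K(A)$, because $1-\|v-w\|\le\|w\|$. Lemma 2 gives the first map.

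Let $v\in R(A')$ be a unit vector, so that $\|Av\|>0.25$. Consider the condition

$$\|Au-Av\|+0.4\|u\|<\|Av\|.$$

It holds for $u=v-w$, with $w$ from Lemma 1(a), since the left side is then at most $0.14+0.4\|Av\|$. It implies $u\in R(A)$, and Lemma 2 gives the second map.

Let $\xi\in K(A'^*)$ be a unit vector, so that $\|A^*\xi\|<0.55$. If $\|v\|\le1$ and $\|Av\|\le0.4$, then Lemma 1(a) yields

$$|\xi(Av)|\le\|A^*\xi\|\,\|v-w\|+\|Aw\|\le0.55\cdot0.5+0.1=0.375.$$

Give $X\times Y$ the norm $\max\{\|v\|,\|y\|/0.4\}$. The functional $(v,Av)\mapsto\xi(Av)$ on the graph of $A$ then has norm at most $0.375$. By the Hahn–Banach theorem there are $\phi\in X^*$ and $\psi\in Y^*$ with

$$A^*\xi=\phi+A^*\psi,\qquad\|\phi\|+0.4\|\psi\|\le0.375.$$

Thus $\xi':=\xi-\psi$ satisfies $\|A^*\xi'\|+0.4\|\xi-\xi'\|<0.4$. This is (3) for $A^*$, and the third map is obtained like the first. □

**Theorem 1** *Suppose that Problem (1) is calm at $x^*$ with constant $\omega$ and that $\nu(H,x^*)<\omega/20$. Then there are $\delta>0$ and $k,r,c\in\{0,1,\dots,\infty\}$ such that the following hold for every $z\in Z\cap\mathcal B(x^*,\delta)$.*

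(a) *Every $(\omega/20)$-linearization $A$ at $(z,t)$, with $0<t\le\delta$, satisfies $\iota(A)=(k,r,c)$.*

(b) *If $H$ is Fréchet differentiable at $z$, then $H'(z)$ has closed range, and*

$$\dim\ker H'(z)=k,\qquad\operatorname{rank}H'(z)=r,\qquad\operatorname{codim}\operatorname{ran}H'(z)=c.$$

*Proof* Normalize with $\varepsilon=1/20$, and let $z\in Z\cap\mathcal B(0,1)$. Any pair $(z,t)$ with $t\le4$ is joined to $(0,4)$ by a finite chain of adjacent pairs: increase the radius to $4$ by factors of at most $2$, then move the center to $0$. Lemma 3 proves (a), with $(k,r,c):=\iota(A_{0,4})$.

Let $T:=H'(z)$. For each $\eta>0$, $T$ is an $\eta$-linearization at $(z,t)$ for all small $t$. Hence $\iota(T)=(k,r,c)$. Moreover, the proof of Lemma 1(a), which uses only (N1) and (2), applies to $T$ with arbitrarily small $\varepsilon$. Given $v_0\in X$ and $\eta>0$, we can therefore choose $v_1,v_2,\dots$ with

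$$\|Tv_j\|\le2^{-j}\eta,\qquad\|v_j-v_{j-1}\|\le\|Tv_{j-1}\|+2^{-j}\eta.$$

This sequence converges to a point of $\ker T$ within $\|Tv_0\|+2\eta$ of $v_0$. Consequently,

$$\operatorname{dist}[v,\ker T]\le\|Tv\|\qquad\text{for all }v\in X. \tag{4}$$

It follows that $\operatorname{ran}T$ is closed and that

$$\operatorname{dist}[\xi,\ker T^*]=\|\xi|_{\operatorname{ran}T}\|\le\|T^*\xi\|\qquad\text{for all }\xi\in Y^*.$$

For a unit vector $v\in K(T)$, the convex set $\{w\in\ker T:\|v-w\|<1\}$ is nonempty by (4), and it omits $0$. Lemma 2 gives $k\le\dim\ker T$. The reverse inequality holds because $\ker T\setminus\{0\}\subset K(T)$. In the same way, $c=\dim\ker T^*=\operatorname{codim}\operatorname{ran}T$.

Finally, $T$ maps $R(T)$ into $\operatorname{ran}T\setminus\{0\}$, so $r\le\operatorname{rank}T$. For a unit vector $y\in\operatorname{ran}T$, the convex set $\{u:\|Tu-y\|+0.4\|u\|<1\}$ is nonempty by (4), and it lies in $R(T)$. Lemma 2 gives $\operatorname{rank}T\le r$. □

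## 3 Related results and examples

The number $k$ determines the local topology of $Z$, even if $H$ is differentiable at no solution.

**Theorem 2** *Assume the hypotheses of Theorem 1, and let $k$ be as in that theorem.*

(a) *Let $k<\infty$. There is $\varepsilon_0>0$, depending only on $k$ and $X$, such that if $\nu(H,x^*)<\varepsilon_0\omega$, then a neighborhood of $x^*$ in $Z$ is homeomorphic to $\mathbb R^k$.*

(b) *If $k=\infty$, $X$ is separable and $\nu(H,x^*)<\omega/1000$, then a neighborhood of $x^*$ in $Z$ is homeomorphic to $\ell_2$.*

We use two published theorems. For $z\in Z$ and finite $k$, put

$$\theta_k(z,t):=\frac1t\inf_V\operatorname{dist}_{\mathcal H}\big(Z\cap\mathcal B(z,t),\,(z+V)\cap\mathcal B(z,t)\big),$$

where $V$ ranges over the $k$-dimensional subspaces and $\operatorname{dist}_{\mathcal H}$ is the Hausdorff distance.

**(R)** [3, Proposition 2.9] For every Banach space $X$ and integer $k\ge1$ there is $\delta_1>0$ with the following property. Let $Z\subset X$ be closed, with $0\in Z$ and $\theta_k(z,t)\le\delta_1$ for all $z\in Z\cap\mathcal B(0,2)$ and $0<t\le2$. Then there is a continuous injection of a $k$-plane into $X$, equal to the identity outside a bounded set, whose image agrees with $Z$ in the open unit ball. Such an injection is proper, hence a homeomorphism onto its image.

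**(T)** [12] A separable, completely metrizable absolute neighborhood retract $M$ is locally homeomorphic to $\ell_2$ if it has the following property. For every open cover $\mathcal U$ of $M$ and every sequence of continuous maps $f_n:Q_n\to M$ from compact metric spaces, there are continuous maps $g_n:Q_n\to M$ such that:

- for all $n$ and $q$, the points $f_n(q)$ and $g_n(q)$ lie in a common member of $\mathcal U$;
- every point of $M$ has a neighborhood that meets at most one of the sets $g_n(Q_n)$.

We keep the normalization of Section 2. By Theorem 1, after decreasing $\lambda$ we may assume that *every* model has numerical nullity $k$.

**Lemma 4** *Let $A$ be a model and let $\phi_1,\dots,\phi_j\in X^*$, where $0\le j<k$. There is a unit vector $v$ with $\|Av\|\le6\varepsilon$ on which all these functionals vanish.*

*Proof* By Lemmas 1(a) and 2, there is a continuous odd map $g$ on the unit vectors of $K(A)$ with $\|Ag(u)\|<3\varepsilon$ and $\|u-g(u)\|<1/2$. Compose it with a continuous odd map from $\mathbb S^j$ into these unit vectors. By the Borsuk–Ulam theorem, all the functionals vanish at some value $w$ of the composition. Since $\|w\|>1/2$, we can take $v=w/\|w\|$. □

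*Proof of Theorem 2(a)* If $z\in Z$ and $0<t:=\|z\|\le4$, then $z\in K(A_{0,t})$ by (2). So $0$ is an isolated solution when $k=0$.

Let $k\ge1$ and $A:=A_{z,t}$. Below, $C$ denotes constants depending only on $k$, and $\varepsilon$ is small in terms of $k$. By Lemma 4, choose successively unit vectors $e_1,\dots,e_k$ and unit functionals $\phi_1,\dots,\phi_k$ with

$$\|Ae_i\|\le6\varepsilon,\qquad\phi_i(e_i)=1,\qquad\phi_l(e_i)=0\quad(l<i).$$

If $v=\sum a_ie_i$, applying $\phi_i$ gives $|a_i|\le\|v\|+\sum_{l<i}|a_l|$. Hence $\sum|a_i|\le2^k\|v\|$. The span $V$ of the $e_i$ therefore has dimension $k$, and $\|Av\|\le C\varepsilon\|v\|$ on $V$.

For $v\in V$ with $\|v\|\le t$, (N1) and (2) give $d(z+v)\le C\varepsilon t$. Applying this to $(1-2C\varepsilon)v$ and enlarging $C$, we find a solution inside $\mathcal B(z,t)$ within $C\varepsilon t$ of $z+v$.

Conversely, let $z+h\in Z$ with $\|h\|\le t$. Let $v_0$ be a point of $V$ nearest to $h$, and put $u:=h-v_0$. Since $\|v_0\|\le2t$, we have $\|Au\|\le C\varepsilon t$. Suppose $u\ne0$. Every $x=v+au$ with $v\in V$ satisfies $|a|\,\|u\|\le\|x\|$ and $\|v\|\le2\|x\|$. Hence

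$$\|Ax\|\le\big(C\varepsilon+\|Au\|/\|u\|\big)\|x\|.$$

The nonzero vectors of a space of dimension $k+1$ cannot all belong to $K(A)$. For small $\varepsilon$ this forces $\|Au\|\ge\|u\|/5$, so $\|u\|\le C\varepsilon t$. We have shown that

$$\theta_k(z,t)\le C\varepsilon\qquad(z\in Z\cap\mathcal B(0,4),\ 0<t\le4). \tag{5}$$

Now apply (R) to the closed set $Z\cap\mathcal B(0,8)$. □

For part (b), take $\varepsilon=1/1000$. The next proof follows Michael's iteration [9].

**Lemma 5** *There is a continuous map $\rho:\{\|x\|<1/5\}\to Z$ with $\|\rho(x)-x\|\le4d(x)$.*

*Proof* Let $O$ be the open unit ball. The open sets $\{x\in O\setminus Z:\|x-z\|<2d(x)\}$, $z\in Z$, cover $O\setminus Z$. With a subordinate locally finite partition of unity, put $p(x):=\sum_z\lambda_z(x)z$ on $O\setminus Z$. Put $p(x):=x$ on $O\cap Z$. Then $\|p(x)-x\|\le2d(x)$, so $p$ is continuous on $O$.

Fix $x\in O\setminus Z$ and $z_0$ with $\lambda_{z_0}(x)>0$. Then $\|z_0\|<3$ and $t:=4d(x)<4$. Each $z$ with $\lambda_z(x)>0$ lies in $\mathcal B(z_0,t)$, so $\|A_{z_0,t}(z-z_0)\|<\varepsilon t$. Both properties pass to the convex combination $p(x)$. Therefore

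$$d(p(x))\le\|H(p(x))\|\le2\varepsilon t\le d(x)/2.$$

For $\|x\|<1/5$, the iterates of $p$ thus stay within $4d(x)$ of $x$, and hence in $O$. They converge uniformly to the required map. □

Since $X$ is separable, we can fix unit functionals $\phi_1,\phi_2,\dots$ with $\|x\|=\sup_l|\phi_l(x)|$ for all $x$. Let $Q$ be a compact metric space. Call a sequence of maps $v_i:Q\to X$ *escaping* if it is equicontinuous, $\|v_i(q)\|=1$ for all $i$ and $q$, and $\phi_l\circ v_i\to0$ uniformly for each $l$.

For an escaping sequence, a compact set $D\subset X$ and $\eta>0$, all large $i$ satisfy

$$\|v_i(q)-y\|\ge\|y\|-\eta\qquad(q\in Q,\ y\in D). \tag{6}$$

Indeed, finitely many of the $\phi_l$ compute the norm on $D$ to within $\eta/2$.

**Lemma 6** *Let $k=\infty$, and let $f:Q\to Z\cap\mathcal B(0,1)$ and $\alpha:Q\to(0,1]$ be continuous. There is an escaping sequence with $\|A_{f(q),\alpha(q)}v_i(q)\|\le32\varepsilon$ for all $i$ and $q$.*

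*Proof* Put $A_0(q):=A_{0,4}$. For $j\ge1$, put

$$A_j(q):=A_{f(q),t_j(q)},\qquad t_j(q):=\max\{2^{3-j},\alpha(q)\}.$$

Lemma 1(b) gives $\|A_{j+1}(q)-A_j(q)\|\le3\varepsilon$, and $t_j=\alpha$ for large $j$. It suffices to find, by induction on $j$, an escaping sequence with $\|A_j(q)v_i(q)\|\le32\varepsilon$. For $j=0$, Lemma 4 supplies constant maps $v_i$ annihilated by $\phi_1,\dots,\phi_i$.

Suppose $(v_i)$ works for $j$. By equicontinuity and Lemma 1(b), $Q$ has a finite cover by open sets $U_a\ni q_a$ such that, for $q\in U_a$ and all $i$,

$$\|v_i(q)-v_i(q_a)\|\le\varepsilon,\qquad\|A_{j+1}(q)-A_{j+1}(q_a)\|\le3\varepsilon.$$

Since $\|A_{j+1}(q_a)v_i(q_a)\|\le35\varepsilon$, Lemma 1(a) gives vectors $w_{i,a}$ with

$$\|A_{j+1}(q_a)w_{i,a}\|\le2\varepsilon,\qquad\|w_{i,a}-v_i(q_a)\|\le37\varepsilon.$$

In particular $\|w_{i,a}\|\le2$. Let $(\lambda_a)$ be a subordinate partition of unity, and put $u_i:=\sum_a\lambda_aw_{i,a}$. These maps are equicontinuous, and

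$$\|u_i(q)-v_i(q)\|\le38\varepsilon,\qquad\|A_{j+1}(q)u_i(q)\|\le8\varepsilon.$$

The $u_i$ need not be escaping, and we restore this property by taking differences. Pass to a subsequence along which $\phi_l(w_{i,a})$ converges for all $l$ and $a$. By (6), applied successively with $D=v_i(Q)$, a further subsequence satisfies $\|v_{i+1}(q)-v_i(q)\|\ge3/4$ for all $i$ and $q$. Then $\|u_{i+1}(q)-u_i(q)\|\ge1/2$. The maps

$$v_i'(q):=\frac{u_{i+1}(q)-u_i(q)}{\|u_{i+1}(q)-u_i(q)\|}$$

therefore form an escaping sequence, and $\|A_{j+1}(q)v_i'(q)\|\le32\varepsilon$. □

*Proof of Theorem 2(b)* The set $M:=\{z\in Z:\|z\|<1/10\}$ is separable and completely metrizable. By Lemma 5 it is a retract of the open set $\rho^{-1}(M)\subset X$, so it is an absolute neighborhood retract.

Let $\mathcal U$ and $f_n$ be as in (T). The function

$$\beta(z):=\min\Big\{1,\ \sup_{U\in\mathcal U}\operatorname{dist}[z,Z\setminus U]\Big\}$$

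is positive and $1$-Lipschitz on $M$. If $z\in M$, $z'\in Z$ and $\|z-z'\|<\beta(z)$, then $z$ and $z'$ lie in a common member of $\mathcal U$.

We define the $g_n$ recursively. Let $G_n:=\bigcup_{m<n}g_m(Q_m)$ and $\alpha:=(\beta\circ f_n)/10$. Take the sequence $(v_i)$ that Lemma 6 gives for $f_n$ and $\alpha$. The set

$$D:=\{(y-f_n(q))/\alpha(q):y\in G_n,\ q\in Q_n\}$$

is compact. Add (6), with $\eta=1/3$, to the inequality $\|v_i(q)-y\|\ge1-\|y\|$. We obtain an index $i$ with $\|v_i(q)-y\|\ge1/3$ for all $q\in Q_n$ and $y\in D$.

Put $x(q):=f_n(q)+\alpha(q)v_i(q)$. Then $\|x(q)\|<1/5$ and $\operatorname{dist}[x(q),G_n]\ge\alpha(q)/3$. Also,

$$d(x(q))\le\|H(x(q))\|\le33\varepsilon\alpha(q).$$

Define $g_n(q):=\rho(x(q))$. This point is within $132\varepsilon\alpha(q)\le\alpha(q)/6$ of $x(q)$. Hence

$$\|g_n(q)-f_n(q)\|\le2\alpha(q),\qquad\operatorname{dist}[g_n(q),G_n]\ge\alpha(q)/6.$$

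By the first inequality, $f_n(q)$ and $g_n(q)$ lie in a common member of $\mathcal U$, and $\beta(g_n(q))\le12\alpha(q)$. By the second,

$$\operatorname{dist}[g_n(q),G_n]\ge\beta(g_n(q))/72.$$

Suppose that, for some $z\in M$, the ball $\mathcal B(z,\beta(z)/200)$ met two of the images. The last inequality would give $\beta(z)/100\ge0.995\,\beta(z)/72$, which is false. So (T) applies. □

In particular, when $X$ is separable and $\nu(H,x^*)=0$, calmness alone makes $Z$ a topological manifold near $x^*$. The condition $\nu(H,x^*)=0$ is automatic in a Sobolev class that, for $n\ge2$, is not contained in $C^1$.

**Corollary 1** *Let $H:\mathbb R^n\to\mathbb R^m$ be continuous and of class $W^{2,n}$ near $x^*$, and let (1) be calm at $x^*$. Then there is an integer $k$ such that, near $x^*$, $Z$ is a topological manifold of dimension $k$ and $\operatorname{rank}H'(z)=n-k$ at each solution $z$ where $H$ is differentiable.*

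*Proof* Let $z\in Z$, and let $A$ be the mean of the weak derivative $DH$ over $B=\mathcal B(z,t)$. The Morrey and Sobolev–Poincaré inequalities give

$$\sup_{\|h\|\le t}\|H(z+h)-Ah\|\le Ct^{1/2}\|DH-A\|_{L^{2n}(B)}\le C't\,\|D^2H\|_{L^n(B)}.$$

The last norm tends to zero as $(z,t)\to(x^*,0)$. Thus $\nu(H,x^*)=0$, and Theorems 1 and 2 apply. □

The exponent $n$ cannot be lowered.

*Example 1* Let $n\ge2$. For $x\ne0$ write $s=\log\|x\|$ and $u=x/\|x\|$. Fix a unit vector $e$, and define $H:\mathbb R^n\to\mathbb R^{1+n}$ by $H(0):=0$ and

$$H(x):=\|x\|\,\sin s\;(\cos s,\ u-e).$$

This map is Lipschitz, smooth away from $0$, and satisfies $\|D^2H(x)\|\le C/\|x\|$. So it is locally in $W^{2,p}$ for every $1\le p<n$.

The nonzero solutions are the spheres $\sin s=0$, where the Jacobian has rank $1$, and the isolated points $\cos s=0$, $u=e$, where it has rank $n$. The formula for $H$ gives an error bound near each of these solutions. By compactness, an error bound holds on $1\le\|x\|\le\exp(2\pi)$. Since $H$ commutes with multiplication by $\exp(2\pi)$, it holds on all of $\mathbb R^n$. Both kinds of solutions accumulate at $0$, so both conclusions of Corollary 1 fail.

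The manifold in Corollary 1 need not be differentiable.

*Example 2* Near $0\in\mathbb R^2$, let $H(x):=x_2-x_1\sin\log\log(1/\|x\|)$, with $H(0):=0$. The second derivatives are bounded by $C/(\|x\|\log(1/\|x\|))$, so $H\in W^{2,2}$. Since $\partial H/\partial x_2\to1$ as $x\to0$, the problem is calm at $0$. The slopes $x_2/x_1$ of solutions tending to $0$ accumulate at every point of $[-1,1]$. Thus $Z$ has no tangent line at $0$.

In finite dimensions we can describe exactly which solution sets occur when $\nu(H,x^*)=0$.

**Proposition 1** *A closed set $Z\subset\mathbb R^n$ agrees near $x^*\in Z$ with the solution set of an equation that is calm at $x^*$ and has $\nu(H,x^*)=0$ if and only if, for some $k$, $\theta_k(z,t)\to0$ as $z\to x^*$ in $Z$ and $t\to0$.*

*Proof* Necessity follows from (5), and it is immediate when $x^*$ is isolated.

For sufficiency, construct $p$ on $\mathbb R^n$ as in Lemma 5, but using the points $y\in Z$ with $\|x-y\|<d(x)+d(x)^2$. The map $H(x):=x-p(x)$ is continuous and vanishes on $Z$.

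Fix $\eta\in(0,1)$. For $z\in Z$ near $x^*$ and small $t\le\eta$, choose a subspace $V$ such that the parts of $Z$ and $z+V$ in $\mathcal B(z,3t)$ are at Hausdorff distance at most $\eta t$. Let $x\in\mathcal B(z,t)$, let $\bar x$ be its orthogonal projection onto $z+V$, and put $a:=\|x-\bar x\|\le t$. Then $d(x)\le a+\eta t$.

Each point $y$ used in $p(x)$ lies in $\mathcal B(z,3t)$, so it is within $\eta t$ of some $\bar y\in z+V$. Since $\|x-\bar y\|\le a+3\eta t$, Pythagoras' theorem gives $\|\bar x-\bar y\|^2\le15\eta t^2$. Consequently

$$\|H(x)-(x-\bar x)\|=\|\bar x-p(x)\|<5\sqrt\eta\,t.$$

For $x\notin Z$ near $x^*$, take $z$ nearest to $x$ and $t=d(x)$. This gives $\|H(x)\|\ge(1-\eta-5\sqrt\eta)\,d(x)$. So $H$ has no other zeros near $x^*$ and the equation is calm. The displayed estimate then shows that $\nu(H,x^*)=0$. □

For Lipschitz perturbations of one linear map between Euclidean spaces, we obtain a stronger conclusion with the optimal constant.

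**Proposition 2** *Let $X$ and $Y$ be Euclidean spaces, and let (1) be calm at $x^*$ with constant $\omega$. Suppose that, for some linear map $A$, the map $H-A$ is Lipschitz near $x^*$ with constant $L<\omega/2$. Let $r$ be the number of singular values of $A$ above $\omega/2$. Then, near $x^*$, $Z$ is a Lipschitz graph of codimension $r$, and $\operatorname{rank}H'(z)=r$ at each solution $z$ where $H$ is differentiable.*

*Proof* Assume that $x^*=0$ and that the hypotheses hold on $\mathcal B(0,\delta)$. Let $N$ be the sum of the eigenspaces of $A^\top A$ with eigenvalues at most $\omega^2/4$, and let $P$ be the orthogonal projection onto $N$. A difference $u$ of two solutions in the ball satisfies

$$\tfrac\omega2\|u-Pu\|\le\|Au\|\le L\|u\|.$$

Hence $\|u\|\le C\|Pu\|$, and these solutions form a Lipschitz graph over a subset of $N$.

Given a small $a\in N$, let $z$ minimize $\|Pz-a\|$ over $Z\cap\mathcal B(0,\delta)$. Then $\|z\|\le2C\|a\|<\delta$. Suppose that $v:=a-Pz\ne0$. For $0<s<1$ and $y\in Z\cap\mathcal B(0,\delta)$,

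$$\|z+sv-y\|\ge\|a-Py\|-(1-s)\|v\|\ge s\|v\|.$$

For small $s$ we get $\omega s\|v\|\le\|H(z+sv)\|\le(\omega/2+L)s\|v\|$, a contradiction. So the graph covers a neighborhood of $0$ in $N$.

If $H'(z)$ exists at a solution $z$ near $0$, its nonzero singular values are at least $\omega$. This follows from (4), whose proof used only calmness and differentiability at $z$. Since $\|H'(z)-A\|\le L<\omega/2$, exactly $r$ of its singular values are nonzero. □

*Example 3* The function $H(x)=\max\{x,0\}$ is calm at $0$ with $\omega=1$, and $H(x)-x/2$ has Lipschitz constant $1/2$. Its solution set is a half-line. So the strict bound $L<\omega/2$ in Proposition 2 cannot be relaxed.

Next, let $Z=(-\infty,0]\cup\{2^{-j}:j\ge0\}$. Put $H=0$ on $(-\infty,0]$ and $H=(-1)^jd$ on $[2^{-j-1},2^{-j}]$. Then $\omega=1$, and $A=0$ shows that $\nu(H,0)\le1$. The derivative has rank $0$ at negative points and rank $1$ at the points $2^{-j}$, $j\ge1$. Thus $1/20$ in Theorem 1(b) cannot be replaced by a number greater than $1$.

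Our last example shows that, in infinite dimensions, the homeomorphism in Theorem 2 cannot in general be bi-Lipschitz, even for polynomial maps. It uses the known fact that complex interpolation produces nearby subspaces that are not isomorphic; compare [7].

*Example 4* Consider polynomials $F$ in a complex variable $\zeta$ whose coefficients are finitely supported complex sequences. Let $E$ be their completion in the norm

$$\|F\|^2:=\int_{\mathbb T_+}\|F\|_{\ell_{4/3}}^2+\int_{\mathbb T_-}\|F\|_{\ell_4}^2,$$

where $\mathbb T_+$ and $\mathbb T_-$ are the right and left halves of the unit circle, which carries normalized arc length. The space $E$ is separable and reflexive, and multiplication by $\zeta$ is an isometry $\Lambda$ of $E$ into itself. On the separable real Banach space $\mathbb R\times E^*$, define

$$H(s,\xi):=\Lambda^*\xi-s\xi,\qquad N_s:=\ker(\Lambda^*-s).$$

For $|s|\le1/2$, the operator $\Lambda-s$ is bounded below by $1/2$. The Hahn–Banach theorem gives $\operatorname{dist}[\xi,N_s]\le2\|H(s,\xi)\|$, so the problem is calm at $0$.

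The space $N_s$ is the dual of the finitely supported sequences under $|x|_s:=\inf\{\|F\|:F(s)=x\}$, the infimum being over polynomials. We identify this norm by the usual Riesz–Thorin argument. Let $a$ be analytic in the disk, with $a(s)$ real, and with real part the Poisson integral of the function equal to $3/4$ on $\mathbb T_+$ and $1/4$ on $\mathbb T_-$. Put $p:=1/a(s)$, and let $\|x\|_{\ell_p}=1$. Approximating $(\operatorname{sgn}x_i\,|x_i|^{pa(\zeta)})_i$ by polynomials gives $|x|_s\le1$. Pairing any admissible $F$ with $(\overline{\operatorname{sgn}x_i}\,|x_i|^{p(1-a(\zeta))})_i$, and using Poisson's formula and Hölder's inequality, gives $|x|_s\ge1/3$.

We have $p=2$ for $s=0$ and $p>2$ for $s<0$. So $N_0$ is isomorphic to $\ell_2$, whereas for $s<0$ the space $N_s$ is isomorphic to some $\ell_q$ with $q<2$.

Suppose that a neighborhood of $0$ in $Z$ were bi-Lipschitz equivalent to an open subset of a normed space. This neighborhood contains a ball of $\{s\}\times N_s$ for some $s<0$. For all small $t$, homotheties in the chart embed that ball into $Z\cap\mathcal B(0,Ct)$, multiplying distances by factors between $t/C$ and $Ct$. Each solution $(s',\xi)$ in $\mathcal B(0,Ct)$ is within $O(t^2)$ of $\mathbb R\times N_0$, because $\Lambda^*\xi=s'\xi$. Letting $t\to0$, we embed all finite subsets of $\ell_q$ into Hilbert space with uniformly bounded distortion. This contradicts Enflo's inequality [4], by which the cube $\{0,1\}^j\subset\ell_q$ requires distortion at least $j^{1/q-1/2}$.

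We have not determined the best constants in Theorems 1 and 2, nor whether separability is needed in Theorem 2(b).

## 4 The main theorem and iterative methods

Let $X$ and $Y$ be Euclidean, and assume the hypotheses of Theorem 1.

First, the rank $r$ can be read from approximate derivatives. Let $A$ be an $\varepsilon$-linearization at $(z,t)$, with $\varepsilon\le\omega/20$, $z$ near $x^*$ and $t$ small. Then exactly $r$ singular values of $A$ exceed $\omega-5\varepsilon$, and the others are below $3\varepsilon$.

To see this, normalize to $\omega=1$ and apply Lemma 1(a) to a unit right singular vector $v$ with singular value $\sigma$. We get $\sigma\langle v,w\rangle\le2\varepsilon$ and $\langle v,w\rangle\ge1-\sigma-2\varepsilon$. Hence $\sigma(1-\sigma-2\varepsilon)\le2\varepsilon$, which excludes $\sigma\in[3\varepsilon,1-5\varepsilon]$. Theorem 1(a) gives the count.

Second, linearizations can replace the Jacobian in a Levenberg–Marquardt step, by the argument of Yamashita and Fukushima [13]. Let $x\notin Z$ be near $x^*$, let $z$ be a nearest solution, and let $A$ be an $\varepsilon$-linearization at $(z,3d(x))$. For $\mu\ge36\varepsilon^2$, let $h$ solve

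$$\min_h\ \|H(x)+Ah\|^2+\mu\|h\|^2.$$

By (2), $\|H(x+u)-H(x)-Au\|\le\sqrt\mu\,d(x)$ whenever $\|u\|\le2d(x)$. Comparison with the step $z-x$ shows that the minimum is at most $2\mu\,d(x)^2$. Hence $\|h\|\le\sqrt2\,d(x)$, and

$$d(x+h)\le\frac{(1+\sqrt2)\sqrt\mu}{\omega}\,d(x).$$

When $\nu(H,x^*)=0$, this factor can be made arbitrarily small near $x^*$. The estimate presupposes that a suitable $A$ is available, and we do not address how to compute one.
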